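\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sP}{\mathsf P}
\newcommand{\br}{\mathbf r}
\newcommand{\bz}{\mathbf 0}
\newcommand{\bt}{{\boldsymbol\tau}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Linear-Quadratic Delayed Mean-Field Teams with Information Lags:\\
Exact Social Optima and Sharp Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
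We study a finite-horizon linear-quadratic (LQ) team of $N$ weakly coupled agents of finitely many types, with delays in the dynamics and the costs. The coefficients are deterministic, the noises and initial states are independent, the state weights are nonnegative, the control weights are uniformly positive, and the type proportions are bounded below. States, controls and their averages may all enter the diffusion. Agent $j$ learns the initial state and the noise of agent $i$ with an arbitrary lag $\tau_{ji}$. For every $N$ and every lag matrix, we construct the exact social optimum from a deterministic equation of Riccati type, which is uniquely solvable. The loss per agent against centralized control is $O(N^{-1}\sum_i\tau_{ii}+N^{-3}\sum_{j\ne i}\tau_{ji})$, and one example attains this order for all lag matrices. If own lags vanish and the other lags coincide, the loss is a convergent power series in $1/N$ for large $N$. In the decentralized case we strengthen the theorem of Nie, Wang and Wu. Their consistency condition is solvable without smallness assumptions, and their rate $N^{-1/2}+\epsilon_N$ improves to the sharp rate $N^{-1}+\epsilon_N^2$, where $\epsilon_N$ is the error in the type proportions.
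\end{abstract}

\section{Introduction}

This section fixes the notation, reviews earlier work, and states the team problem with information lags.

\subsection{Notation}

The horizon $T>0$ is fixed. Vectors carry the Euclidean norm and matrices the operator norm. A family $f=(f_1,\dots,f_N)$ is treated as one long vector. We write $\mathbb S^n_+$ for the positive semidefinite $n\times n$ matrices, $I_{\{\cdot\}}$ for an indicator, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the Lebesgue norms on $[0,T]$. For a process, $\|u\|^2=\E\int_0^T|u|^2dt$.

Fix a finite set of delays $\mathcal D\subset[0,\infty)$ containing $0$. A \emph{memory operator} is a map
\[
(\sA f)(t)=\sum_{h\in\mathcal D}A_h(t)f(t-h)+\int_0^tA(t,s)f(s)\,ds,\qquad t\in[0,T],
\]
with bounded, measurable, deterministic matrix coefficients. Functions are extended by zero outside $[0,T]$. The adjoint in $L^2(0,T)$ is $\sA^*$. Both operators act on processes path by path.

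Agent $i$ has an initial state $\xi_i$ and a scalar Brownian motion $W_i$. Let $\F^i_t$ be the completion of $\sigma(\xi_i,W_i(s):s\le t)$ for $t\ge0$, and let it be trivial for $t<0$. Put $\F_t=\bigvee_i\F^i_t$.

\subsection{Motivation}

In mean-field (MF) social optimization, many agents cooperate to minimize the sum of their costs; see \cite{HCM,FHH}. Nie, Wang and Wu \cite{NWW} treated $K$ types of agents with the delayed dynamics
\begin{equation}\label{nww}
\begin{aligned}
dx_i=\big[&A_ix_i+\hat A_ix_i(t-\delta)+\tilde Ax^{(N)}(t-\delta)+Bu_i+\hat Bu_i(t-\theta)\\
&+\tilde Bu^{(N)}(t-\theta)\big]dt+\big[Du_i+\hat Du_i(t-\theta)\big]dW_i,
\end{aligned}
\end{equation}
where the superscript $(N)$ denotes the population average. They derive a decentralized strategy from a consistency condition (CC). Their main result \cite[Theorem 4.1]{NWW} bounds its loss per agent by $O(N^{-1/2}+\epsilon_N)$. They solve the CC system under smallness assumptions \cite[Theorems 3.2 and 3.3]{NWW}, and they leave open the case in which $x_i$, $x^{(N)}$ or $u^{(N)}$ enters the diffusion \cite[Remark 1.2]{NWW}. The later well-posedness theory of \cite{Wu} uses domination and monotonicity conditions and still requires small mean-field coefficients.

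More is known without delays. Losses of order $1/N$ were obtained by Arabneydi and Mahajan \cite{AM} and by Huang and Yang \cite{HY}. Exact decentralized optima for finite populations were found by Wang, Zhang, Fu and Liang \cite{WZFL}. For a single fully informed controller with memory, Riccati equations appear in \cite{LM,HW,MWZ}.

When actions take time to have an effect, it is natural to let news take time to travel as well. Centralized and decentralized information then become the two ends of a scale. Lamperski and Lessard \cite{LL} solved partially nested discrete-time problems with a network of communication delays and additive noise. Continuous-time solutions for dynamically decoupled agents with additive noise are given in \cite{MMR,KL}. A discrete-time system with multiplicative noise and differently delayed controllers is treated in \cite{QLZL}. We know of no earlier exact solution for continuous-time multiplicative noise under a general pattern of lags. The difficulty is that a reaction to one shock changes the size of later shocks, and the agents learn of these shocks at different times.

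\subsection{Problem Formulation}

Each agent has a type in $\{1,\dots,K\}$, and $p_k$ is the fraction of agents of type $k$. An agent's index on a coefficient stands for that agent's type. Write
\[
z_i=(x_i,u_i)\in\R^n\times\R^d,\qquad z^{(N)}=\frac1N\sum_jz_j,\qquad y_i=(z_i,z^{(N)}).
\]
The dynamics are
\begin{equation}\label{state}
dx_i=(\sA_iy_i+b_i)\,dt+\sigma_i\,dW_i,\qquad \sigma_i=\sC_iy_i+c_i,\qquad x_i(0)=\xi_i .
\end{equation}
For a path $y=(x,u,x',u')$ put
\[
\ell^g_k(y)=\|\sQ_ky+g_k\|_2^2+\int_0^T\langle R_ku,u\rangle dt+\big|G^{1/2}\big(x(T)-\Gamma x'(T)\big)\big|^2,
\]
and let $\ell_k$ be the same expression with $g_k=0$. The social cost is
\[
J(u)=\frac12\sum_i\E\,\ell_i^g(y_i).
\]
We use the following assumptions.
\begin{description}
\item[(A1)] A reference probability vector $\pi$ is given, and $p_k,\pi_k\ge p_*>0$ for all $k$. We put $\epsilon_N=\max_k|p_k-\pi_k|$.
\item[(A2)] $\xi_1,\dots,\xi_N,W_1,\dots,W_N$ are independent. The law of $\xi_i$ depends only on its type $k$, and has mean $\bar\xi_k$ and finite covariance $\Xi_k$.
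\item[(A3)] $\sA_k,\sC_k$ are memory operators, and $b_k,c_k\in L^2(0,T)$ are deterministic.
\item[(A4)] $\sQ_k$ is a memory operator and $g_k\in L^2(0,T)$ is deterministic. The function $R_k$ is deterministic, bounded and symmetric, with $R_k\ge\lambda I$ for some $\lambda>0$. Also $G\in\mathbb S^n_+$ and $\Gamma\in\R^{n\times n}$.
\end{description}
Constants $C$ may depend on $T$, $p_*$, the coefficients and the initial laws. They do not depend on $N$, $p$ or the lags.

A \emph{lag matrix} is any $\bt=(\tau_{ji})\in[0,T]^{N\times N}$. Let $\mathcal U_\bt$ consist of the strategies $u$ with $\|u\|<\infty$ such that each $u_j$ is adapted to
\[
\mathcal G^j_t=\bigvee_{i=1}^N\F^i_{t-\tau_{ji}} .
\]

\noindent\textbf{Problem 1.} Find $V(\bt)=N^{-1}\inf_{u\in\mathcal U_\bt}J(u)$ and a strategy that attains it.
\medskip

We speak of a \emph{common lag} $\tau$ if $\tau_{ii}=0$ and $\tau_{ji}=\tau$ for $j\neq i$, and we then write $V_\tau$. Thus $V_0$ is the centralized value and $V_T$ is the decentralized value.

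Picard iteration and Gronwall's inequality show that \eqref{state} is well posed, that $J(0)\le CN$, and that the Hessian of $J$ lies between $\lambda I$ and $CI$. So Problem 1 has a unique minimizer. The centralized minimizer $u^*$ satisfies
\begin{equation}\label{coercive}
\tfrac\lambda2\|u-u^*\|^2\le J(u)-J(u^*)\le C\|u-u^*\|^2
\end{equation}
for every square-integrable $\F_t$-adapted $u$.

\begin{remark}
The model of \cite{NWW} is obtained with $\mathcal D=\{0,\delta,\theta\}$, with $\sA_k,\sC_k$ read from \eqref{nww}, and with
\[
\sQ_ky=\Big(Q^{1/2}(x-Sx'),\ \tilde Q^{1/2}\big(x(\cdot-\delta)-\tilde Sx'(\cdot-\delta)\big),\ \tilde R_k^{1/2}u(\cdot-\theta)\Big).
\]
The paths prescribed before time $0$ go into $b_k,c_k,g_k$. The assumption on types in \cite{NWW} gives (A1) for large $N$. We state explicitly that all initial states are independent and that a decentralized agent knows its own. As in \cite{NWW}, information is generated by the noises, so it does not depend on the strategy.
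\end{remark}

The argument has three stages.
\begin{itemize}
\item We solve a deterministic problem in which one agent receives an impulse and each agent may react only from a given time on.
\item We expand the stochastic system in Wiener chaos, so that each kernel becomes such an impulse response. A Riccati equation makes the costs of successive kernels telescope.
\item We estimate the responses uniformly in $N$ and compare the resulting values with the cost of the MF strategy.
\end{itemize}
Splitting the noise according to who has seen it is the idea of \cite{LL}; here it is applied to chaos of every order. Reading a stochastic Riccati equation as a deterministic one whose weights contain the unknown is classical; see \cite{CLZ}.

Under (A1)--(A4), our contributions are as follows.
\begin{enumerate}
\item Problem 1 is solved exactly for all $N$ and $\bt$ (Theorems \ref{t:ric} and \ref{t:opt}). For a common lag, the size of the Riccati equation does not depend on $N$.
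\item The loss $V(\bt)-V_0$ is bounded linearly in the lags, and the order of the bound is sharp for every lag matrix (Theorem \ref{t:price} and Example \ref{ex}). For a common lag the bound is $C\tau/N$, and for large $N$ we expand the loss to all orders (Theorem \ref{t:series}).
\item The CC system is uniquely solvable without smallness (Theorem \ref{t:cc}). Its strategy loses $O(N^{-1}+\epsilon_N^2)$ against centralized control and $O(N^{-2}+\epsilon_N^2)$ against the best decentralized strategy (Theorem \ref{t:mf}). Both rates are sharp, and they cover the diffusions left open in \cite[Remark 1.2]{NWW}.
\end{enumerate}

Section 2 constructs the exact optimum, and Section 3 treats the CC system. Section 4 estimates the losses, and Section 5 concludes. The two lemmas are proved in the Appendix.

\section{Stochastic delayed optimal control problem with lags}

Throughout this section $N\ge1$ is arbitrary and no mean-field approximation is made.

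\subsection{The auxiliary impulse problem}

Fix an agent $i$, a time $s\in[0,T]$ and $a\in\R^n$. Consider the deterministic system
\begin{equation}\label{imp}
x_j(t)=I_{\{j=i,\ t\ge s\}}\,a+\int_0^t\sA_jy_j\,dt',\qquad 1\le j\le N.
\end{equation}
A memory operator satisfies $\int_0^t|\sA f|\le C\int_0^t|f|$. Applying Gronwall's inequality first to $N^{-1}\sum_j|x_j|$ and then to each agent gives
\begin{equation}\label{agent}
\sup_t|x_j(t)|\le C\big(I_{\{j=i\}}|a|+\|u_j\|_1\big)+\frac CN\Big(|a|+\sum_l\|u_l\|_1\Big).
\end{equation}
For a \emph{release vector} $\br\in[0,2T]^N$, let $\mathcal H_\br$ be the space of deterministic $u\in L^2(0,T;\R^{Nd})$ such that $u_j(t)=0$ for $t<r_j$. For bounded measurable weights $\Theta_j:[0,T]\to\mathbb S^n_+$, put $|\Theta(t)|=\max_j|\Theta_j(t)|$ and
\[
L^\Theta(y)=\sum_j\Big\{\ell_j(y_j)+\int_0^T\langle\Theta_j\sC_jy_j,\sC_jy_j\rangle dt\Big\}.
\]

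\noindent\textbf{Problem 2.} Given $\br\in[s,2T]^N$, minimize $L^\Theta(y)$ over $u\in\mathcal H_\br$ subject to \eqref{imp}.
\medskip

The minimizer is unique and linear in $a$. We write the minimum as $\langle\mathbb V_i(s,\br,\Theta)a,a\rangle$ with $\mathbb V_i\in\mathbb S^n_+$. All paths vanish before time $s$, so only the weights on $[s,T]$ matter.

\begin{lemma}\label{l:imp}
Let (A3)--(A4) hold and let $|\Theta|,|\Theta'|\le M$. There are constants $C_0$ and $C_M$, independent of $N,i,s,\br$, with $C_0$ also independent of $M$, such that the following hold.
\begin{enumerate}
\item[(a)] The optimal path satisfies $\|y\|_\infty\le C_M|a|$ and $\|(u_j)_{j\ne i}\|_\infty\le C_MN^{-1/2}|a|$.
\item[(b)] We have $|\mathbb V_i(s,\br,\Theta)|\le C_0\big(1+\int_s^T|\Theta|dt\big)$ and
\[
|\mathbb V_i(s,\br,\Theta)-\mathbb V_i(s,\br,\Theta')|\le C_M\int_s^T|\Theta-\Theta'|dt.
\]
\item[(c)] The value, and the minimizer as an element of $L^2$, are continuous in $(s,\br,\Theta)$, with the uniform norm on $\Theta$.
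\end{enumerate}
\end{lemma}

Appendix A contains the proof. By (c), we may fix versions of the optimal paths that are jointly measurable in time and the parameters.

News of a shock to agent $i$ at time $s$ reaches agent $j$ at time $s+\tau_{ji}$. Accordingly, define
\[
\br*(s,i)=\big(r_j\vee(s+\tau_{ji})\big)_{1\le j\le N}.
\]
Our Riccati equation, for functions $P_i:[0,T]\times[0,2T]^N\to\mathbb S^n_+$, is
\begin{equation}\label{ric}
P_i(s,\br)=\mathbb V_i\big(s,\br',P(\cdot,\br')\big),\qquad \br'=\br*(s,i),\qquad 1\le i\le N.
\end{equation}

\begin{theorem}\label{t:ric}
Let (A3)--(A4) hold. For all $N$ and $\bt$, equation \eqref{ric} has a unique continuous solution with values in $\mathbb S^n_+$, and $|P_i|\le C$. The $m$th Picard iterate started from zero has uniform error at most $C^{m+1}/m!$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:imp}(b) and (c), the right side of \eqref{ric} preserves the closed set of continuous $P$ with $0\le P_i(s,\br)\le C_0e^{C_0(T-s)}I$. For $P,P'$ in this set put $e(s)=\max_{i,\br}|P_i(s,\br)-P'_i(s,\br)|$. By (b), their images differ at time $s$ by at most $C\int_s^Te(t)dt$. Hence the $m$th power of the map has Lipschitz constant at most $(CT)^m/m!$. This gives existence and the error bound. Any two continuous solutions are bounded, so (b) and Gronwall's inequality give uniqueness.
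\end{proof}

\subsection{Optimal strategy}

For each $i$ choose a finite or countable orthonormal basis $e_{i,0}=1,e_{i,1},\dots$ of $L^2(\sigma(\xi_i))$. The products $e_\alpha=\prod_ie_{i,\alpha_i}$ form an orthonormal basis of $L^2(\F_0)$. A \emph{word} of length $m\ge0$ is
\[
w=\big(\alpha;(s_1,i_1),\dots,(s_m,i_m)\big),\qquad 0<s_1<\dots<s_m<T.
\]
Words of length zero are \emph{roots}, and $\varnothing$ is the root with $\alpha=0$. Put $s(w)=s_m$, with $s(w)=0$ for roots. Appending a letter $(s,i)$ with $s>s(w)$ gives the word $w(s,i)$. The measure $dw$ is Lebesgue measure in the times and counting measure in the other entries.

We use the Wiener--It\^o expansion \cite[Chapter 1]{Nu} in the following form. Every $F\in L^2(\F_T)$ is uniquely represented as
\[
F=\sum_{\alpha,\,m,\,i_1,\dots,i_m}e_\alpha\int_{s_1<\dots<s_m}F[w]\,dW_{i_1}(s_1)\cdots dW_{i_m}(s_m),
\]
and $F\mapsto F[\cdot]$ is an isometry onto $L^2(dw)$. Two standard properties are needed.
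\begin{itemize}
\item Conditioning on $\bigvee_i\F^i_{t_i}$ deletes exactly the words that contain a letter $(s,i)$ with $s>t_i$, or that have $\alpha_i\neq0$ for some $i$ with $t_i<0$.
\item For adapted $\phi$, the kernel of $\int_0^t\phi\,dW_j$ vanishes at roots and equals $I_{\{i=j,\ s\le t\}}\phi(s)[w']$ at $w'(s,i)$.
\end{itemize}

For a root put $r_j(w)=\max\{\tau_{ji}:\alpha_i\ne0\}$, with $\br(\varnothing)=\bz$. For longer words put $\br(w(s,i))=\br(w)*(s,i)$. By the first property, a square-integrable $u$ satisfies
\begin{equation}\label{info}
u\in\mathcal U_\bt\quad\Longleftrightarrow\quad u[w]\in\mathcal H_{\br(w)}\ \text{ for a.e. }w.
\end{equation}
Memory operators commute with taking kernels. So, by the second property, \eqref{state} is equivalent to the following deterministic equations.
\begin{itemize}
\item The mean $\bar y=y[\varnothing]$ solves
\begin{equation}\label{mean}
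\bar x_j(t)=\bar\xi_j+\int_0^t(\sA_j\bar y_j+b_j)\,dt'.
\end{equation}
\item If $w$ is a root whose only nonzero index is $\alpha_i$, then $y[w]$ solves \eqref{imp} with $s=0$ and $a=\E[\xi_ie_\alpha]$.
\item If $w=w'(s,i)$, then $y[w]$ solves \eqref{imp} with $a=\sigma_i(s)[w']$.
\item At the remaining roots, $y[w]$ solves \eqref{imp} with $a=0$.
\end{itemize}
In the second and third cases we say that $w$ \emph{carries the impulse $a$ at $(s,i)$}. For deterministic $\bar u$, with $\bar y$ given by \eqref{mean} and $\bar\sigma_j=\sC_j\bar y_j+c_j$, put
\[
\bar L(\bar u)=\sum_j\Big\{\ell_j^g(\bar y_j)+\int_0^T\langle P_j(t,\bz)\bar\sigma_j,\bar\sigma_j\rangle dt\Big\}.
\]

\begin{theorem}\label{t:opt}
Let (A2)--(A4) hold. For all $N$ and $\bt$,
\begin{equation}\label{value}
2NV(\bt)=\min\bar L+\sum_i\tr\big(P_i(0,\bz)\,\Xi_i\big).
\end{equation}
The kernels of the optimal strategy are given by the following recursion on the length of $w$. The kernel $u[\varnothing]$ is the minimizer $\bar u$ of $\bar L$. If $w$ carries an impulse, then $u[w]$ solves Problem 2 for that impulse, with release vector $\br(w)$ and weights $P(\cdot,\br(w))$. At the remaining roots $u[w]=0$.
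\end{theorem}

\begin{proof}
\textbf{Step 1: lower bound.} Take any $u\in\mathcal U_\bt$. Put $\mathcal K(w)=\sum_j\ell_j(y_j[w])$, with $\ell^g_j$ in place of $\ell_j$ if $w=\varnothing$. The isometry gives $2J(u)=\int\mathcal K\,dw$. Define
\begin{align*}
\Upsilon^+(w)&=\sum_j\int_{s(w)}^T\big\langle P_j(t,\br(w))\sigma_j(t)[w],\sigma_j(t)[w]\big\rangle dt,\\
\Upsilon^-(w'(s,i))&=\big\langle P_i(s,\br(w'))\sigma_i(s)[w'],\sigma_i(s)[w']\big\rangle .
\end{align*}
By Fubini's theorem, the integral of $\Upsilon^+$ over all words equals the integral of $\Upsilon^-$ over the non-roots. Both are at most $C\|\sigma\|^2<\infty$. Therefore
\begin{equation}\label{tele}
2J(u)=\sum_{\text{roots}}(\mathcal K+\Upsilon^+)+\int_{\text{non-roots}}(\mathcal K+\Upsilon^+-\Upsilon^-)\,dw.
\end{equation}
For $w\ne\varnothing$ we have $\mathcal K(w)+\Upsilon^+(w)=L^{\Theta}(y[w])$ with $\Theta=P(\cdot,\br(w))$, and $u[w]\in\mathcal H_{\br(w)}$ by \eqref{info}.

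If $w=w'(s,i)$, then \eqref{ric} says that the minimum of the corresponding Problem 2 is $\Upsilon^-(w)$. So the integrand in \eqref{tele} is nonnegative. A root that carries $a$ at $(0,i)$ has $\br(w)=\bz*(0,i)$ and contributes at least $\langle P_i(0,\bz)a,a\rangle$. By Parseval's identity these bounds add up to the traces in \eqref{value}. The root $\varnothing$ contributes at least $\min\bar L$, and the other roots contribute at least zero. Thus $2J(u)$ is at least the right side of \eqref{value}. Equality holds if the kernels obey the stated recursion.

\textbf{Step 2: attainment.} Define $u[w]$, $y[w]$ and $\sigma[w]$ by the recursion, and let
\[
f_m(t)=\int_{\text{words of length }m}\big(|y(t)[w]|^2+|\sigma(t)[w]|^2\big)dw .
\]
Lemma \ref{l:imp}(a) gives $f_0\in L^1(0,T)$. Since a response vanishes before its impulse, it also gives $f_{m+1}(t)\le C\int_0^tf_m(s)ds$. Hence $\sum_m\|f_m\|_1\le e^{CT}\|f_0\|_1$, and the kernels define square-integrable processes. By \eqref{info}, $u\in\mathcal U_\bt$. The kernel equations show that $x$, in its continuous version, solves \eqref{state}. So this strategy attains the bound.
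\end{proof}

If the diffusion involves only the agent's own control, as in \eqref{nww}, and the lags satisfy the triangle inequality, the recursion can be summed. Let
\[
M_i(t)=\xi_i-\bar\xi_i+\int_0^t\sigma_i\,dW_i,\qquad M_i(0-)=0.
\]

\begin{corollary}\label{c:fb}
In addition to (A2)--(A4), suppose that $\sC_k(x,u,x',u')$ depends only on $u$ and that $\tau_{jl}\le\tau_{ji}+\tau_{il}$ for all $i,j,l$. Then $P(\cdot,\bz)$ solves the closed equation
\[
P_i(s,\bz)=\mathbb V_i\big(s,\bz*(s,i),P(\cdot,\bz)\big).
\]
If $\Phi_{ji}(\cdot,s)a$ is the optimal control of agent $j$ in this impulse problem, then the solution of Problem 1 satisfies
\begin{equation}\label{fb}
u_j(t)=\bar u_j(t)+\sum_i\int_{[0,\,t-\tau_{ji}]}\Phi_{ji}(t,s)\,dM_i(s).
\end{equation}
\end{corollary}

\begin{proof}
Let $\br$ be of the form $\br(w)$ or $\bz*(s,l)$. The triangle inequality gives $r_j\le r_i+\tau_{ji}$. For $t\ge r_i$ it follows that $\br*(t,i)=\bz*(t,i)$, and so $P_i(t,\br)=P_i(t,\bz)$. For $t<r_i$ and $u\in\mathcal H_\br$ we have $(\sC_iy_i)(t)=0$. Hence the weights $P(\cdot,\br)$ may be replaced by $P(\cdot,\bz)$. Moreover, a word that carries a nonzero impulse at $(s,i)$ has release vector $\bz*(s,i)$. By Theorem \ref{t:opt}, the two sides of \eqref{fb} have the same kernels.
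\end{proof}

\subsection{Reduction for a common lag}

Let the lag be common and equal to $\tau$. Suppose that $\max_jr_j\le s+\tau$. Then $\br'=\br*(s,i)$ has the entry $r_i\vee s$ at $i$ and $s+\tau$ elsewhere, and $\max_jr'_j\le t+\tau$ for all $t\ge s$. By \eqref{ric} and the uniqueness of its solution, $P_i(s,\br)$ depends only on $s$, $r_i$ and the type $k$ of $i$. We denote it by $\sP_k(s,r_i)$. It is defined on
\[
\Delta_\tau=\{(s,r):0\le s\le T,\ 0\le r\le s+\tau\}.
\]

Put $\eta=1/N$ and $\omega_l=p_l-\eta I_{\{l=k\}}$. The minimizer in Problem 2 is unique, so all agents $j\ne i$ of type $l$ follow one path. Write this path as $\eta\zeta_l$, where $\zeta_l=(\chi_l,v_l)$, and write $z=(x,u)$ for the path of agent $i$. Then $z^{(N)}=\eta\mu$, where
\begin{equation}\label{reddyn}
\mu=z+\sum_l\omega_l\zeta_l,\quad x(t)=I_{\{t\ge s\}}a+\int_0^t\sA_k(z,\eta\mu)\,dt',\quad \chi_l(t)=\int_0^t\sA_l(\zeta_l,\mu)\,dt'.
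\end{equation}
Let $\ell_k^{\sP,r}(y)=\ell_k(y)+\int_s^T\langle\sP_k(t,r)\sC_ky,\sC_ky\rangle dt$. Equation \eqref{ric} becomes
\begin{equation}\label{red}
\langle\sP_k(s,r)a,a\rangle=\min\Big\{\ell_k^{\sP,r\vee s}(z,\eta\mu)+\eta\sum_l\omega_l\,\ell_l^{\sP,s+\tau}(\zeta_l,\mu)\Big\}.
\end{equation}
The minimum is over $u$ vanishing before $r\vee s$ and $v_1,\dots,v_K$ vanishing before $s+\tau$. In the same way \eqref{value} becomes $V_\tau=\mathscr V(\sP)$, where
\begin{equation}\label{redval}
2\mathscr V(\sP)=\sum_kp_k\tr(\sP_k(0,0)\Xi_k)+\min\sum_kp_k\Big\{\ell^g_k(\bar y_k)+\int_0^T\langle\sP_k(t,0)\bar\sigma_k,\bar\sigma_k\rangle dt\Big\}.
\end{equation}
Here $\bar y_k=(\bar z_k,\sum_lp_l\bar z_l)$ solves \eqref{mean} type by type. The unknowns are now $K$ matrix functions of two time variables, and $N$ enters only through $\eta$ and $p$.

\begin{remark}
For a common lag, \eqref{fb} uses only $M_j$ and the $K$ sums of the $M_i$ over types, received with lag $\tau$. Note that $M_i(t)=x_i(t)-\bar\xi_i-\int_0^t(\sA_iy_i+b_i)dt'$. So in the model \eqref{nww} with $\tau\le\min(\delta,\theta)$, an agent can compute these processes from its own past and the lagged type averages of states and controls.
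\end{remark}

\section{Consistency condition}

We now extend the CC system of \cite{NWW} to \eqref{state}. It turns out to be the optimality system of a strongly convex control problem, a standard viewpoint in McKean--Vlasov control \cite{CD}.

Take one representative of each type, with data $(\xi^{(k)},W^{(k)})$ and filtration $\F^{(k)}_t$. A \emph{profile} is a family $U=(U_1,\dots,U_K)$ with $\|U\|<\infty$ and $U_k$ adapted to $\F^{(k)}_t$. Let $q$ be a probability vector with $q_k\ge p_*$. Put
\[
Z_k=(X_k,U_k),\qquad \hat z=(\hat x,\hat u)=\sum_lq_l\E Z_l,\qquad Y_k=(Z_k,\hat z),
\]
where
\begin{equation}\label{fwd}
dX_k=(\sA_kY_k+b_k)dt+(\sC_kY_k+c_k)dW^{(k)},\qquad X_k(0)=\xi^{(k)}.
\end{equation}
The MF cost is $F_q(U)=\frac12\sum_kq_k\E\,\ell^g_k(Y_k)$. With $\mathbb G=G\Gamma+\Gamma^\top G-\Gamma^\top G\Gamma$, the adjoint equation is
\begin{equation}\label{bwd}
\left\{\begin{aligned}
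&d\beta_k=-h^x_k\,dt+\gamma_k\,dW^{(k)},\qquad \beta_k(T)=GX_k(T)-\mathbb G\hat x(T),\\
&h_k(t)=(h^x_k,h^u_k)(t)=\E\big[\phi_k(t)\,\big|\,\F^{(k)}_t\big]+\textstyle\sum_lq_l\E\psi_l(t),\\
&(\phi_k,\psi_k)=\sA_k^*\beta_k+\sC_k^*\gamma_k+\sQ_k^*(\sQ_kY_k+g_k).
\end{aligned}\right.
\end{equation}
Here $\phi_k$ and $\psi_k$ take values in $\R^{n+d}$. The \emph{CC system} consists of \eqref{fwd}, \eqref{bwd} and
\begin{equation}\label{stat}
R_kU_k+h^u_k=0,\qquad 1\le k\le K,
\end{equation}
with $q=\pi$.

\begin{theorem}\label{t:cc}
Let (A1)--(A4) hold. The CC system has a unique square-integrable adapted solution. Its profile $U^\pi$ is the minimizer of $F_\pi$, and
\[
\|U^\pi\|\le C,\qquad \|\nabla F_p(U^\pi)\|\le C\epsilon_N .
\]
\end{theorem}

\begin{proof}
Fix $U$ and $q$. Memory operators are bounded for the weight $e^{-\varrho t}dt$, and their adjoints for the weight $e^{\varrho t}dt$, uniformly in $\varrho\ge0$. For large $\varrho$, It\^o's formula gives two estimates in the squared weighted $L^2$ norms. A forward process started at zero is bounded by $C/\varrho$ times its drift and diffusion. A backward pair with zero terminal value is bounded by $C/\varrho$ times its driver. Hence the Picard maps of \eqref{fwd} and then of \eqref{bwd} are contractions. Both equations are uniquely solvable, with bounds linear in their data and uniform in $q$.

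Let $\delta U$ be a variation of the profile. The terminal costs contribute $\sum_kq_k\E\langle\beta_k(T),\delta X_k(T)\rangle$ to the derivative of $F_q$. By It\^o's formula this equals
\[
\sum_kq_k\E\int_0^T\big[\langle\sA_k^*\beta_k+\sC_k^*\gamma_k,\delta Y_k\rangle-\langle h_k^x,\delta X_k\rangle\big]dt .
\]
Add the derivative of the running costs and use
\[
\sum_kq_k\E\langle(\phi_k,\psi_k),\delta Y_k\rangle=\sum_kq_k\E\langle h_k,\delta Z_k\rangle .
\]
The terms in $\delta X_k$ cancel, and we obtain
\[
\nabla F_q(U)=\big(q_k(R_kU_k+h^u_k)\big)_{k\le K}.
\]
So the solutions of the CC system correspond exactly to the critical points of $F_\pi$. This is a continuous quadratic functional with Hessian at least $\lambda p_*I$. It has exactly one critical point $U^\pi$, and $\frac12\lambda p_*\|U^\pi\|^2\le F_\pi(0)\le C$.

Finally, keep $U=U^\pi$ and change $q$ from $\pi$ to $p$. The differences of the solutions satisfy linear equations of the forms \eqref{fwd} and \eqref{bwd} with data of size $O(\epsilon_N)$. So $h^u$ changes by at most $C\epsilon_N$ in norm, and the last estimate follows from \eqref{stat}.
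\end{proof}

For a profile $U$, let $u^U$ be the decentralized strategy in which each agent $i$ of type $k$ applies the functional $U_k$ to its own data $(\xi_i,W_i)$. The \emph{MF strategy} is $\widetilde u=u^{U^\pi}$.

\begin{remark}
For the model \eqref{nww} these are the system and the strategy of \cite{NWW}. We read their system with $\hat u=\sum_l\pi_l\E v_l$, as \cite[Theorem 3.1]{NWW} prescribes; the expanded display there omits the part of $\tilde B\hat u$ that is quadratic in $\tilde B$. In their notation, it is \eqref{fwd}--\eqref{stat} with $\E\check y_l+\zeta_l$ in place of $\E\beta_l$ in the terms containing $\tilde A^\top$ and $\tilde B^\top$, together with equations for $\check y_k$ and $\zeta_k$.

For a solution of their system, $\beta_k-\check y_k-\zeta_k$ solves a homogeneous linear anticipated backward equation with zero terminal value, so it vanishes. Conversely, given our solution, solve their linear equations first for $\check y_k$ and then for $\zeta_k$. The sums $\check y_k+\zeta_k$ solve \eqref{bwd}, so they equal $\beta_k$. The two systems are thus equivalent. The strategies agree because their auxiliary problem is strictly convex.
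\end{remark}

\section{Asymptotic optimality}

We first bound the loss caused by arbitrary lags. We then expand it for a common lag and apply the result to $\widetilde u$.

\subsection{The loss caused by lags}

Put
\[
d_N(\bt)=\frac1N\sum_i\tau_{ii}+\frac1{N^3}\sum_{j\ne i}\tau_{ji}.
\]

\begin{theorem}\label{t:price}
Let (A1)--(A4) hold. For all $N$ and $\bt$,
\[
0\le V(\bt)-V_0\le C\,d_N(\bt).
\]
In particular, $V_\tau-V_0\le C\tau/N$ for every common lag $\tau$.
\end{theorem}

The proof is an estimate of Efron--Stein type for the centralized optimum. Poincar\'e inequalities are used for a related purpose by Jackson and Lacker \cite{JL}.

\begin{proof}
The first inequality is clear. Consider an impulse problem in the recursion for $u^*$, with impulse $a$ to agent $i$. Among the agents $j\ne i$, those of one type use the same control, and each nonempty group of this kind has at least $p_*N/2$ members. So Lemma \ref{l:imp}(a) gives $\|u_j\|_\infty\le C|a|/N$ for $j\ne i$. Together with \eqref{agent}, this yields
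\begin{equation}\label{resp}
\|u_j\|_\infty^2+\|\sC_jy_j\|_\infty^2\le C\,\mathbb M_{ji}|a|^2,\qquad \mathbb M_{ji}=I_{\{j=i\}}+N^{-2}.
\end{equation}
The powers of the matrix $\mathbb M$ satisfy
\[
(\mathbb M^m)_{ji}=I_{\{j=i\}}+\frac{(1+1/N)^m-1}{N}\le2^m\,\mathbb M_{ji}.
\]
Let $w_0$ carry the impulse $a$ at $(s,i)$. Write $w\succeq w_0$ if $w$ arises from $w_0$ by appending $m\ge0$ letters. Applying \eqref{resp} at $w_0$ and at each appended letter gives, for a.e. $t$,
\begin{equation}\label{desc}
\int_{w\succeq w_0}|u^*_j(t)[w]|^2dw\le\sum_{m\ge0}\frac{C^{m+1}T^m}{m!}(\mathbb M^{m+1})_{ji}|a|^2\le C\,\mathbb M_{ji}|a|^2 .
\end{equation}

The integral of $|a|^2$ over all words that carry an impulse to agent $i$ is $\tr\Xi_i+\|\sigma^*_i\|^2$. This is at most $C$. Indeed, $\frac\lambda2\|u^*\|^2\le J(0)\le CN$, so $\sum_i\|\sigma_i^*\|^2\le CN$ by Gronwall's inequality, and the terms of this sum are equal within each type.

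Let $u$ be the orthogonal projection of $u^*$ onto $\mathcal U_\bt$. By \eqref{info}, it is obtained by deleting the values $u^*_j(t)[w]$ with $t<r_j(w)$, where $\br(w)$ is computed from $\bt$. A nonzero deleted value has $s(w)\le t<r_j(w)$. Hence $w\succeq w_0$ for some $w_0$ that carries an impulse at a point $(s,i)$ with $s\le t<s+\tau_{ji}$. Sum over all such $w_0$ and integrate \eqref{desc} over this interval of length $\tau_{ji}$. We obtain
\[
\|u-u^*\|^2\le C\sum_{i,j}\tau_{ji}\mathbb M_{ji}\le CN\,d_N(\bt).
\]
Now apply \eqref{coercive}.
\end{proof}

\subsection{Expansion for a common lag}

The leading coefficient is built from deterministic problems that do not involve $N$. Let $\Pi_k(s,r)$ be given by Theorem \ref{t:ric} for a single agent of type $k$ with zero lag, whose dynamics and cost are evaluated at $(z,0)$. Thus $\Pi$ solves \eqref{red} with $\eta=0$, and it does not depend on $\tau$. Let $z^0$ be the minimizing path for $r=0$, and define the bounded kernel $S_k$ by $S_k(t,s)a=\sC_k(z^0,0)(t)$. Define symmetric matrices $\Lambda^\tau_k(s)$ by
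\begin{equation}\label{Lam}
\langle\Lambda^\tau_k(s)a,a\rangle=\min_v\Big\{2\ell_k^{\Pi,s}\big((z^0,0);(z^1,\mu)\big)+\sum_lp_l\,\ell_l^{\Pi,s+\tau}(\zeta_l,\mu)\Big\}.
\end{equation}
Here $\ell(\cdot\,;\cdot)$ is the symmetric bilinear form of $\ell$. The controls $v_l$ vanish before $s+\tau$, the states $\chi_l$ are as in \eqref{reddyn}, and
\[
\mu=z^0+\sum_lp_l\zeta_l,\qquad z^1=(x^1,0),\qquad x^1(t)=\int_0^t\sA_k(z^1,\mu)\,dt'.
\]
Finally, let $\bar\sigma_k$ correspond to the minimizer in \eqref{redval} for $\sP=\Pi$. Let $\Sigma_k\in L^1$ solve the linear Volterra equation
\begin{equation}\label{Sig}
\Sigma_k(t)=\bar\sigma_k(t)\bar\sigma_k(t)^\top+S_k(t,0)\Xi_kS_k(t,0)^\top+\int_0^tS_k(t,s)\Sigma_k(s)S_k(t,s)^\top ds .
\end{equation}

\begin{theorem}\label{t:series}
Let (A1)--(A4) hold. There are $N_0$, independent of $\tau$ and $p$, and numbers $\kappa_m(\tau,p)$ with $|\kappa_m|\le CN_0^m$, such that
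\[
V_\tau-V_0=\sum_{m\ge1}\frac{\kappa_m(\tau,p)}{N^m}\qquad\text{for }N>N_0,\ \tau\in[0,T].
\]
The first coefficient is
\begin{equation}\label{kappa}
\kappa_1(\tau,p)=\frac12\sum_kp_k\Big\{\tr\big[(\Lambda^\tau_k-\Lambda^0_k)(0)\,\Xi_k\big]+\int_0^T\tr\big[(\Lambda^\tau_k-\Lambda^0_k)\Sigma_k\big]dt\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: complex parameters.} Fix $p$ and $\tau$. Regard $\eta$ in \eqref{reddyn} and \eqref{red} as a complex variable. Let $\sP$ range over the Banach space $\mathbb B$ of $K$-tuples of continuous complex symmetric matrix functions on $\Delta_\tau$, and extend all forms bilinearly.

The system \eqref{reddyn} is a linear Volterra system whose coefficients are polynomial in $\eta$. So its solution operator is entire in $\eta$. At $\eta=0$ the path $z$ does not depend on $v$. Hence the objective in \eqref{red} has the form $\mathcal L_0(u)+\eta\mathcal L_1(u,v)$, where $\mathcal L_0$ does not depend on $\eta$ and both terms are holomorphic in $(\eta,\sP)$. On the admissible subspaces consider the linear equations
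\begin{equation}\label{euler}
\partial_u\mathcal L_0+\eta\,\partial_u\mathcal L_1=0,\qquad\partial_v\mathcal L_1=0 .
\end{equation}
At $(\eta,\sP)=(0,\Pi)$ they are block triangular, with bounded blocks and with diagonal blocks at least $2\lambda p_*I$. By a Neumann series they are uniquely solvable in a ball around $(0,\Pi)$. The radius and the bounds do not depend on $k,s,r,\tau,p$.

Evaluating the objective at this solution defines $\mathscr R(\eta,\sP)$. It is continuous in $(s,r)$ by the argument for Lemma \ref{l:imp}(c). It is bounded, and it is holomorphic for each fixed $(s,r)$. By Cauchy's formula it is therefore a holomorphic map into $\mathbb B$. For $\eta=1/N$ and real $\sP\ge0$, convexity shows that it equals the right side of \eqref{red}. Also $\mathscr R(0,\Pi)=\Pi$.

\textbf{Step 2: the fixed point.} Let $\mathscr D=\partial_{\sP}\mathscr R(0,\Pi)$. By stationarity,
\[
\langle(\mathscr D\sP')_k(s,r)a,a\rangle=\int_s^T\big\langle\sP'_k(t,r\vee s)\sC_k(z,0),\sC_k(z,0)\big\rangle dt,
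\]
where $z$ is the optimal single-agent path. Lemma \ref{l:imp}(a) gives $\|\mathscr D^m\|\le C^m/m!$, so $\|(I-\mathscr D)^{-1}\|\le C$. By Cauchy's estimates, the map
\[
\sP\mapsto\sP-(I-\mathscr D)^{-1}\big(\sP-\mathscr R(\eta,\sP)\big)
\]
is a contraction of a closed ball around $\Pi$ for $|\eta|<\eta_0$. Here $\eta_0$ and the radius of the ball can be chosen independently of $\tau$ and $p$. The fixed point $\sP^\eta$ is holomorphic in $\eta$.

Let $\sP$ be the solution of \eqref{red} for $N$ agents, and put $e(s)=\max_{k,r}|\sP_k(s,r)-\Pi_k(s,r)|$. For large $N$ we have $\|\mathscr R(1/N,\Pi)-\Pi\|\le C/N$. So Lemma \ref{l:imp}(b) gives $e(s)\le C/N+C\int_s^Te(t)dt$, and hence $e\le C/N$. Therefore $\sP=\sP^{1/N}$ for all $N$ above a threshold that is independent of $\tau$ and $p$.

The problem in \eqref{redval} is uniformly convex at $\Pi$, so $\mathscr V$ also extends to a bounded holomorphic function near $\Pi$. After decreasing $\eta_0$, the function $\varphi_\tau(\eta)=\mathscr V(\sP^\eta)$ is holomorphic and bounded by $C$ for $|\eta|<\eta_0$. Moreover $\varphi_\tau(1/N)=V_\tau$ for large $N$, and $\varphi_\tau(0)=\mathscr V(\Pi)$ does not depend on $\tau$. The Taylor series of $\varphi_\tau-\varphi_0$ gives the expansion, and Cauchy's estimates bound its coefficients.

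\textbf{Step 3: the first coefficient.} Put $\dot P_k(s)=\partial_\eta\sP^\eta_k(s,0)|_{\eta=0}$. At $(0,\Pi)$ we have $\partial_u\mathcal L_0=0$. So $\partial_\eta\mathscr R(0,\Pi)$ is the value of $\mathcal L_1$ at the solution of \eqref{euler}. For $r=0$ this value is \eqref{Lam}. Also $\sP_k^\eta(t,s)=\sP_k^\eta(t,0)$ for $s\le t$, because $\mathscr R$ depends on $r$ only through $r\vee s$. Differentiating the fixed point equation now gives
\[
\dot P_k(s)=\Lambda_k^\tau(s)+\int_s^TS_k(t,s)^\top\dot P_k(t)S_k(t,s)\,dt .
\]
Pair this identity with $\Xi_k$ at $s=0$ and with $\Sigma_k(s)ds$ on $[0,T]$. By \eqref{Sig} and Fubini's theorem,
\[
\tr(\dot P_k(0)\Xi_k)+\int_0^T\langle\dot P_k\bar\sigma_k,\bar\sigma_k\rangle dt=\tr(\Lambda^\tau_k(0)\Xi_k)+\int_0^T\tr(\Lambda^\tau_k\Sigma_k)\,dt .
\]
By stationarity in \eqref{redval}, $\varphi'_\tau(0)$ is the sum of the left sides with weights $p_k/2$. This proves \eqref{kappa}.
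\end{proof}

\subsection{Asymptotic optimality of the MF strategy}

\begin{lemma}\label{l:weak}
Let (A1)--(A4) hold. For every profile $U$,
\[
\big|N^{-1}J(u^U)-F_p(U)\big|\le C(1+\|U\|^2)/N .
\]
\end{lemma}

This is proved in Appendix B. We can now state the improvement of \cite[Theorem 4.1]{NWW}.

\begin{theorem}\label{t:mf}
Let (A1)--(A4) hold. Then
\begin{equation}\label{mf1}
0\le N^{-1}J(\widetilde u)-V_T\le C\big(N^{-2}+\epsilon_N^2\big)
\end{equation}
and
\begin{equation}\label{mf2}
\Big|N^{-1}J(\widetilde u)-V_0-\frac{\kappa_1(T,p)}N\Big|\le C\big(N^{-2}+\epsilon_N^2\big).
\end{equation}
In particular, $\widetilde u$ loses at most $C(N^{-1}+\epsilon_N^2)$ per agent against centralized control.
\end{theorem}

\begin{proof}
Exchanging two agents of one type, together with their data, preserves $J$ and the class of decentralized strategies. The unique decentralized optimum is therefore of the form $u^U$. So $V_T=\min f$, where $f(U)=N^{-1}J(u^U)$. This is a quadratic functional with Hessian at least $\lambda p_*I$.

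The difference $\Psi=f-F_p$ is also quadratic, so
\[
\langle\nabla\Psi(U^\pi),U\rangle=\tfrac12\big[\Psi(U^\pi+U)-\Psi(U^\pi-U)\big].
\]
Taking $\|U\|=1$ and using Lemma \ref{l:weak}, we get $\|\nabla\Psi(U^\pi)\|\le C/N$. With Theorem \ref{t:cc} this gives $\|\nabla f(U^\pi)\|\le C(N^{-1}+\epsilon_N)$. Strong convexity yields
\[
f(U^\pi)-\min f\le\frac{\|\nabla f(U^\pi)\|^2}{2\lambda p_*},
\]
which proves \eqref{mf1}. Next, $|V_T-V_0-\kappa_1(T,p)/N|\le CN^{-2}$. This follows from Theorem \ref{t:series} for $N\ge2N_0$, and from Theorem \ref{t:price} and the bound on $\kappa_1$ for smaller $N$. Adding the two estimates gives \eqref{mf2}.
\end{proof}

\begin{example}[Sharpness]\label{ex}
Let $N\ge2$, $n=d=1$, $T=1+\theta$, and
\[
dx_i=u_i(t-\theta)\,dt,\qquad J(u)=\frac12\sum_i\E\Big[\int_0^Tu_i^2\,dt+\big(x_i(T)-x^{(N)}(T)\big)^2\Big],
\]
with $u_i=0$ before time $0$. There are two types, whose initial states have variance $1$ and means $1$ and $0$. This model belongs to the class of \cite{NWW}: take $\tilde R=\frac12$ and $R=1-\frac12I_{\{0\le t\le1\}}$ on $[0,T]$. Direct minimization gives
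\[
u_j^*=-\tfrac12(\xi_j-\xi^{(N)})I_{\{t\le1\}},\qquad \widetilde u_j=-\tfrac12(\xi_j-\pi_1)I_{\{t\le1\}}.
\]

If $u\in\mathcal U_\bt$, then $u_j(t)$ is independent of the $\xi_i$ with $t<\tau_{ji}$. So for $t\le1$,
\[
\E|u_j(t)-u_j^*(t)|^2\ge\frac14\sum_iI_{\{t<\tau_{ji}\}}\Big(I_{\{i=j\}}-\frac1N\Big)^2 .
\]
Since $\tau_{ji}\wedge1\ge\tau_{ji}/T$, inequality \eqref{coercive} with $\lambda=1$ gives
\[
V(\bt)-V_0\ge\frac{d_N(\bt)}{32T}\qquad\text{for every }\bt .
\]

For a common lag put $\tau'=\tau\wedge1$. In the impulse problem at time $0$ with $a=1$, let agent $i$ move by $-\alpha$ and each other agent by $\beta$. The least cost of doing so is
\[
\alpha^2+\frac{N-1}{1-\tau'}\beta^2+\frac{N-1}N(1-\alpha-\beta)^2,
\]
where $\beta=0$ if $\tau'=1$. Its minimum is $(N-1)/(2N-\tau')$. By \eqref{value},
\[
V_\tau-V_0=\frac{(N-1)\tau'}{4N(2N-\tau')},\qquad\kappa_1=\frac{\tau'}8 .
\]
Finally, $\widetilde u_j-u^*_j=\frac12(\pi_1-\xi^{(N)})I_{\{t\le1\}}$ is the same for all $j$. Hence
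\[
\frac{J(\widetilde u)}N-V_0=\frac1{8N}+\frac{\epsilon_N^2}8,\qquad
\frac{J(\widetilde u)}N-V_T=\frac1{8N(2N-1)}+\frac{\epsilon_N^2}8 .
\]
So the orders $d_N(\bt)$, $N^{-1}+\epsilon_N^2$ and $N^{-2}+\epsilon_N^2$ of the three losses cannot be improved.
\end{example}

\section{Conclusion}

Under (A1)--(A4), we solved the delayed LQ team problem exactly for every population size and every matrix of information lags. When agents see their own data at once, the loss per agent is at most a constant times the average lag divided by $N$, and this order is sharp. In the decentralized case, the MF strategy exists without smallness assumptions, allows general linear diffusions, and loses $O(N^{-1}+\epsilon_N^2)$.

Our constants depend on $T$, and the proofs use the independence of the noises. We do not treat bounds uniform in the horizon, common noise, or information generated by noisy observations of the states.

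\section{Appendix}

\subsection*{Appendix A. Proof of Lemma \ref{l:imp}}

\textbf{Step 1: the Hessian.} The map $z\mapsto(z^{(N)},\dots,z^{(N)})$ is an orthogonal projection. So $z\mapsto(\sA_jy_j)_j$ is a memory operator whose coefficients are bounded uniformly in $N$, and the same holds for $\sC$ and $\sQ$. Gronwall's inequality in \eqref{imp} gives
\begin{equation}\label{stack}
\sup_t|x(t)|\le C(|a|+\|u\|_1).
\end{equation}
For $a=0$ we have $L^\Theta=\langle Hu,u\rangle$ with $H=R+\mathsf F^*\mathsf F+\mathsf T^*\mathsf T$. Here $R=\operatorname{diag}(R_j)$ and
\[
\mathsf Fu=\big(\sQ_jy_j,\Theta_j^{1/2}\sC_jy_j\big)_j,\qquad \mathsf Tu=\big(G^{1/2}(x_j(T)-\Gamma x^{(N)}(T))\big)_j .
\]
Split $\mathsf F=\mathsf F_0+\mathsf F_1$, where $\mathsf F_0$ collects the point delays that act directly on the controls. The operator $\mathsf F_0$ and its adjoint are bounded on $L^2$ and on $L^\infty$. By \eqref{stack}, $\|\mathsf F_1u\|_\infty+|\mathsf Tu|\le C_M\|u\|_1$. By duality, $\mathsf F_1^*$ and $\mathsf T^*$ also map boundedly into $L^\infty$. Thus
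\[
H=H_0+H_1,\qquad H_0=R+\mathsf F_0^*\mathsf F_0,\qquad\|H_1u\|_\infty\le C_M\|u\|_2 .
\]

\textbf{Step 2: inversion in $L^\infty$.} For $\br\in[0,2T]^N$, let $E$ be the orthogonal projection onto $\mathcal H_\br$. It is multiplication by a diagonal matrix of indicators. We claim that
\begin{equation}\label{inv}
u\in\mathcal H_\br,\quad EHu=f\qquad\Longrightarrow\qquad\|u\|_\infty\le C_M\|f\|_\infty .
\end{equation}
We adapt the polynomial argument used for band matrices in \cite{DMS}. The self-adjoint operator $\tilde H=EH_0E+\lambda(I-E)$ lies between $\lambda I$ and $\lambda'I$, where $\lambda'>\lambda$ depends on $M$ but not on $N$. Put $\mathsf B=I-\tilde H/\lambda'$. Its norm on $L^2$ is at most $\vartheta=1-\lambda/\lambda'<1$.

The operator $\mathsf B$ is a sum of matrix-weighted shifts by differences of elements of $\mathcal D$. Hence
\[
(\mathsf B^mf)(t)=\sum_\nu B_{m,\nu}(t)f(t-\nu),
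\]
where $\nu$ runs over distinct numbers $\sum_{h\in\mathcal D}n_hh$ with integers $|n_h|\le m$, and $B_{m,\nu}(t)=0$ if $t-\nu\notin[0,T]$. There are at most $(2m+1)^{|\mathcal D|}$ terms.

If $f$ is supported in an interval shorter than all gaps between these shifts, the terms have disjoint supports. Each of them then has $L^2$ norm at most $\vartheta^m\|f\|_2$. It follows that $\|B_{m,\nu}\|_\infty\le\vartheta^m$. So $\mathsf B^m$ has norm at most $(2m+1)^{|\mathcal D|}\vartheta^m$ on $L^\infty$, and $\tilde H^{-1}=(\lambda')^{-1}\sum_m\mathsf B^m$ has norm at most $C_M$ on $L^\infty$. Now \eqref{inv} follows from $u=\tilde H^{-1}(f-EH_1u)$ and $\|u\|_2\le\|f\|_2/\lambda$.

\textbf{Step 3: proof of (a).} Let $y^a$ be the path generated by the impulse alone, and $y^v$ the path generated by a control $v$ alone. The minimizer solves $EHu=-Ef$, where $\langle f,v\rangle$ is the bilinear form $L^\Theta(y^a;y^v)$. By \eqref{stack}, $|\langle f,v\rangle|\le C_M|a|\|v\|_1$, so $\|f\|_\infty\le C_M|a|$. The first bound follows from \eqref{inv} and \eqref{stack}.

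Now freeze $u_i$ at its optimal value, and let $y^\circ$ be generated by the impulse and $u_i$ alone. By \eqref{agent} and the first bound, $y^\circ_j$ and its terminal state components are bounded by $C_M|a|(I_{\{j=i\}}+1/N)$. Let $v_i=0$. Again by \eqref{agent}, $\|y^v_j\|_1$ and the terminal state components of $y^v_j$ are bounded by $C(\|v_j\|_1+N^{-1}\sum_l\|v_l\|_1)$. Summing over $j$, we get
\[
|L^\Theta(y^\circ;y^v)|\le\frac{C_M|a|}N\sum_{l\ne i}\|v_l\|_1 .
\]
So each component of the right side of the Euler equation for $(u_j)_{j\ne i}$ is bounded by $C_M|a|/N$. Its Euclidean norm is then bounded by $C_M|a|N^{-1/2}$. Apply \eqref{inv} with $r_i$ replaced by $T$.

\textbf{Step 4: proof of (b) and (c).} The first bound in (b) follows by taking $u=0$ and using \eqref{stack}. For the second, insert the minimizer for each weight into the problem for the other weight and use (a).

For (c), the minimizer is $-(EHE+\lambda(I-E))^{-1}Ef$. The projection $E$ is strongly continuous in $\br$, and $H$ is norm continuous in $\Theta$. By Gronwall's inequality, $y^a$ is continuous in $s$ as an element of $L^2$, and so is its terminal state. Thus $f$ is continuous in $L^2$. The inverses are uniformly bounded, so they are strongly continuous by the resolvent identity. This gives the continuity of the minimizer, and then of the value. \qed

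\subsection*{Appendix B. Proof of Lemma \ref{l:weak}}

Let $Z_i=(X_i,u^U_i)$ and $Y_i=(Z_i,\hat z)$ be the copies of the solution of \eqref{fwd}, with $q=p$, that are driven by $(\xi_i,W_i)$. They are independent, and
\[
\hat z=\E Z^{(N)},\qquad NF_p(U)=\frac12\sum_i\E\,\ell^g_i(Y_i).
\]
Write $\|\cdot\|_*^2$ for $\|\cdot\|^2$ plus the second moment of the state components at time $T$. Put $\rho=1+\|U\|^2$. Then $\|Y_i\|_*^2\le C\rho$, and by independence $\|Z^{(N)}-\hat z\|_*^2\le C\rho/N$.

Let $x_i$ be the true state under $u^U$. Put $e_i=x_i-X_i$ and $\mu=z^{(N)}-\hat z$. Then $y_i-Y_i=(e_i,0,\mu)$ and
\begin{equation}\label{err}
\begin{aligned}
de_i&=\sA_i(e_i,0,\mu)\,dt+\sC_i(e_i,0,\mu)\,dW_i,\qquad e_i(0)=0,\\
\mu&=(e^{(N)},0)+Z^{(N)}-\hat z .
\end{aligned}
\end{equation}
Gronwall's inequality gives $\E|e_i(t)|^2\le C\int_0^t\E|\mu|^2dt'$. A second application, using the last line of \eqref{err}, gives
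\[
\|\mu\|_*^2+\|y_i-Y_i\|_*^2\le C\rho/N .
\]
The means $\E e_i$ solve a homogeneous linear system with zero initial data, so $\E\mu=0$.

Let $\E_i=\E[\,\cdot\,|\F^i_T]$. Conditioning \eqref{err} shows that $\E_ie_i$ solves its first line with $\E_i\mu$ in place of $\mu$. Hence $\|\E_i(y_i-Y_i)\|_*\le C\|\E_i\mu\|_*$. The spaces of centered $\F^i_T$-measurable variables are mutually orthogonal, so Bessel's inequality gives
\[
\sum_i\|\E_i\mu\|_*^2\le\|\mu\|_*^2\le C\rho/N .
\]
Expand $\ell^g_i$ around $Y_i$. Since $Y_i$ is $\F^i_T$-measurable, the expectation of the linear term involves only $\E_i(y_i-Y_i)$. By the Cauchy--Schwarz inequality,
\[
|J(u^U)-NF_p(U)|\le C\sum_i\Big(\sqrt\rho\,\|\E_i\mu\|_*+\|y_i-Y_i\|_*^2\Big)\le C\sqrt{N\rho}\sqrt{\rho/N}+C\rho .
\]
Dividing by $N$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AM} J. Arabneydi and A. Mahajan, Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions, arXiv:1609.00056.

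\bibitem{CD} R. Carmona and F. Delarue, Forward-backward stochastic differential equations and controlled McKean--Vlasov dynamics, \emph{Ann. Probab.} 43 (2015), 2647--2700.

\bibitem{CLZ} S. Chen, X. Li and X. Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, \emph{SIAM J. Control Optim.} 36 (1998), 1685--1702.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984), 491--499.

\bibitem{FHH} X. Feng, Y. Hu and J. Huang, A unified approach to linear-quadratic-Gaussian mean-field team: homogeneity, heterogeneity and quasi-exchangeability, \emph{Ann. Appl. Probab.} 33 (2023), 2786--2823.

\bibitem{HW} Y. Hamaguchi and T. Wang, Linear-quadratic stochastic Volterra controls II: optimal strategies and Riccati--Volterra equations, arXiv:2204.10239.

\bibitem{HCM} M. Huang, P. E. Caines and R. P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, \emph{IEEE Trans. Automat. Control} 57 (2012), 1736--1751.

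\bibitem{HY} M. Huang and X. Yang, Linear quadratic mean field social optimization: asymptotic solvability and decentralized control, arXiv:2012.15468.

\bibitem{JL} J. Jackson and D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting, \emph{Ann. Appl. Probab.} 35 (2025).

\bibitem{KL} M. Kashyap and L. Lessard, Optimal control of multi-agent systems with processing delays, arXiv:2207.10294.

\bibitem{LL} A. Lamperski and L. Lessard, Optimal decentralized state-feedback control with sparsity and delays, arXiv:1306.0036.

\bibitem{LM} W. Lefebvre and E. Miller, Linear-quadratic stochastic delayed control and deep learning resolution, arXiv:2102.09851.

\bibitem{MMR} D. Madjidian, L. Mirkin and A. Rantzer, $H^2$ optimal coordination of homogeneous agents subject to limited information exchange, arXiv:1601.05050.

\bibitem{MWZ} W. Meng, T. Wang and J.-F. Zhang, Closed-loop solvability of delayed control problems: a stochastic Volterra system approach, arXiv:2510.02674.

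\bibitem{NWW} T. Nie, S. Wang and Z. Wu, Linear-quadratic delayed mean-field social optimization, arXiv:2301.06022.

\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{QLZL} Q. Qi, Z. Liu, Q. Zhang and X. Lv, Decentralized control for discrete-time mean-field systems with multiple controllers of delayed information, arXiv:2309.01341.

\bibitem{WZFL} B.-C. Wang, H. Zhang, M. Fu and Y. Liang, Decentralized strategies for finite population linear-quadratic-Gaussian games and teams, arXiv:2206.05754.

\bibitem{Wu} H. Wu, Extended MF-AFBSDDEswCN and stochastic optimal controls of linear system, arXiv:2609.19779.

\end{thebibliography}

\end{document}
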